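# A Counting Proof for the Approximation of Laplacians on Probability Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A kernel and a probability measure are enough to define a Laplacian, even on a space with no derivatives and no Lebesgue measure. Smale and Zhou [10] made this the starting point for a geometry of probability spaces. In learning theory the measure is seen only through a sample, so one needs to know how well the sample determines the Laplacian. Their main result, Theorem 1 of [10], bounds the error independently of any dimension.

The proofs of this bound that we know pass to the space of Hilbert-Schmidt operators and quote a concentration theorem, either Pinelis' inequality for vector valued martingales or McDiarmid's bounded difference inequality. The probabilistic work is done inside the quoted theorem.

Here we do without a concentration theorem. We bound the squared error by a double sum over the sample, raise the sum to the power $k$, and count the terms whose expectation can be nonzero. For $m$ sample points there are at most $m^k k^{2k}$ of them, and Markov's inequality finishes the proof. The result, Theorem 1 below, is the theorem of Smale and Zhou for every sample size and confidence level, with the constant $3$ in place of $4$. The references are for credit and comparison only. None is used in a proof.

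## 2 Kernels and Sampling

Let $X$ be a separable metric space with a Borel probability measure $\rho_X$. Let $K$ be a Mercer kernel on $X$, that is, a continuous, symmetric, positive semidefinite function on $X\times X$. Assume

$$\kappa^2:=\sup_{x\in X}K(x,x)<\infty .$$

This includes the setting of [10], where the metric is the one induced by $K$.

Write $K_x=K(x,\cdot)$ and let $\mathcal H_K$ be the reproducing kernel Hilbert space, so that $f(x)=\langle f,K_x\rangle_K$. The map $x\mapsto K_x$ is continuous and $\|K_x\|_K\le\kappa$. Hence $\mathcal H_K$ is separable, its elements are bounded continuous functions, and $|K(x,y)|\le\kappa^2$.

For a finite signed Borel measure $\nu$, the bounded functional $f\mapsto\int f\,d\nu$ on $\mathcal H_K$ is represented by the function $\int K_u\,d\nu(u)$, as one sees by taking $f=K_x$. Evaluating the functional at this function gives

$$\Big\|\int K_u\,d\nu(u)\Big\|_K^2=\iint K(u,v)\,d\nu(u)\,d\nu(v).\tag{2.1}$$

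**Definition 1.** *Let $\mathbf x=\{x_i\}_{i=1}^m$ be drawn independently from $\rho_X$, and let $S_{\mathbf x}:\mathcal H_K\to\mathbb R^m$ be the sampling operator $f\mapsto(f(x_i))_{i=1}^m$, with adjoint $S_{\mathbf x}^T$. The integral operator on $\mathcal H_K$ and its empirical version are*

$$L_Kf=\int f(u)K_u\,d\rho_X(u),\qquad \frac1mS_{\mathbf x}^TS_{\mathbf x}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i}.$$

## 3 Approximation of Integral Operators by Counting

**Proposition 1.** *For every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\Big\|\frac1mS_{\mathbf x}^TS_{\mathbf x}-L_K\Big\|_{\mathcal H_K\to\mathcal H_K}\le\frac{3\kappa^2\log(2/\delta)}{\sqrt m}.\tag{3.1}$$

*Proof.* We may assume $\kappa>0$. Put $T=S_{\mathbf x}^TS_{\mathbf x}-mL_K$.

First, we bound $\|T\|^2$ by a double sum. Let $\mu_x$ be the unit mass at $x$ minus $\rho_X$, and let $\mu=\sum_i\mu_{x_i}$, so that $Tf=\int f(u)K_u\,d\mu(u)$. For any orthonormal basis $\{e_n\}$ of $\mathcal H_K$, Parseval's identity gives $\sum_ne_n(u)e_n(v)=K(u,v)$, and the partial sums are at most $\kappa^2$ in absolute value. By (2.1) with $d\nu=e_n\,d\mu$ and bounded convergence,

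$$\sum_n\|Te_n\|_K^2=\iint K(u,v)^2\,d\mu(u)\,d\mu(v)=:V.$$

Every unit vector belongs to an orthonormal basis. Therefore

$$\|T\|^2\le V=\sum_{i,j=1}^mh(x_i,x_j),\qquad\text{where } h(x,y)=\iint K(u,v)^2\,d\mu_x(u)\,d\mu_y(v).\tag{3.2}$$

Explicitly, with $q(x)=\int K(x,v)^2\,d\rho_X(v)$,

$$h(x,y)=K(x,y)^2-q(x)-q(y)+\int q\,d\rho_X .$$

So the $\rho_X$-integral of $h$ in either variable is zero. Also $|h|\le2\kappa^4$, since $K^2$ and $q$ take values in $[0,\kappa^4]$.

Second, we count. For an integer $k\ge1$,

$$E(V^k)=\sum_{i_1,\dots,i_{2k}=1}^mE\big[h(x_{i_1},x_{i_2})\cdots h(x_{i_{2k-1}},x_{i_{2k}})\big].\tag{3.3}$$

If an index $i$ occurs exactly once in $(i_1,\dots,i_{2k})$, then $x_i$ appears in just one argument of one factor. Integrating over $x_i$ first shows that this term is zero.

Every other tuple has at most $k$ distinct entries. It can be obtained by writing a list of $k$ indices, with repetitions allowed, and then choosing a place in the list for each of the $2k$ positions. So there are at most $m^kk^{2k}$ such tuples. Each contributes at most $(2\kappa^4)^k$, and hence

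$$E(V^k)\le(2\kappa^4mk^2)^k.$$

Finally, Markov's inequality for the nonnegative variable $V^k$ gives

$$\operatorname{Prob}\{V>4\kappa^4mk^2\}\le2^{-k}.$$

Take $k=\lfloor\log_2(2/\delta)\rfloor$, so that $k\ge1$ and $2^{-k}<\delta$. By (3.2), with probability at least $1-\delta$,

$$\frac{\|T\|}{m}\le\frac{2\kappa^2k}{\sqrt m}\le\frac{2}{\log2}\cdot\frac{\kappa^2\log(2/\delta)}{\sqrt m}.$$

Since $2/\log2<3$, this proves (3.1). □

The ingredients are classical. The quantity $V$ is the squared Hilbert-Schmidt norm of $T$. This is also the norm estimated in [7, 10, 12], and its relation to the kernel $K^2$ appears in [1]. Discarding the terms with an unrepeated index is the usual moment method. See [11, Section 2.1] for real sums, and [8, Chapters 5 and 6] for U- and V-statistics, of which $V$ is an example. These computations are the closest to ours. Major [2] obtains sharp tails for degenerate U-statistics from high moments by a diagram formula. Exponential bounds for sums of bounded vectors go back at least to Prokhorov [6], whose proof we have not compared with ours.

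We claim no novelty for the moment method. Our observation is that its crudest count suffices here. The factor $k^{2k}$ produces exactly the first power of $\log(2/\delta)$ allowed in [10], and the positivity of $K^2$ keeps the constant below $3$.

We now pass to the normalized kernel of [10].

**Definition 2.** *Let $p=\int K_u\,d\rho_X(u)\in\mathcal H_K$ and assume $p_0:=\inf_{x\in X}p(x)>0$. Set*

$$\widetilde K(x,y)=\frac{K(x,y)}{\sqrt{p(x)}\sqrt{p(y)}},$$

*and let $\widetilde S_{\mathbf x}$ be the sampling operator on $\mathcal H_{\widetilde K}$. The Laplacian is $\Delta_{\widetilde K}=I-L_{\widetilde K}$.*

**Theorem 1.** *For every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\Big\|L_{\widetilde K}-\frac1m\widetilde S_{\mathbf x}^T\widetilde S_{\mathbf x}\Big\|_{\mathcal H_{\widetilde K}\to\mathcal H_{\widetilde K}}\le\frac{3\kappa^2\log(2/\delta)}{\sqrt m\,p_0}.\tag{3.4}$$

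*Proof.* The function $p$ is continuous and positive, so $\widetilde K$ is a Mercer kernel on $X$. It satisfies $\widetilde K(x,x)=K(x,x)/p(x)\le\kappa^2/p_0$. Apply Proposition 1 to $\widetilde K$. □

The left side of (3.4) is the distance from $\Delta_{\widetilde K}$ to its empirical approximation $I-\frac1m\widetilde S_{\mathbf x}^T\widetilde S_{\mathbf x}$. Theorem 1 of [10] is (3.4) with the constant $4$.

The proof in [10], and the later treatment by Rosasco, Belkin and De Vito [7], rest on inequalities of Pinelis [5]. Proving those takes a second derivative estimate for the hyperbolic cosine of the norm, a supermartingale built from that estimate, and an optimization of the exponential parameter.

The simplest earlier proof that we know is that of Zwald and Blanchard [12, Lemma 1], which follows an argument of Shawe-Taylor and Cristianini (see [9]). The same route is taken for sums in a Hilbert space in the recent paper [4, Lemma 1]. It bounds the mean of $\sqrt V$ by a second moment computation, which is the case $k=1$ of (3.3). It then controls the deviation of $\sqrt V$ from its mean by McDiarmid's inequality [3]. Written out, this second stage needs a bounded difference estimate, the Doob martingale, Hoeffding's lemma applied conditionally to each increment, and a Chernoff bound. Our proof carries out the first stage for general $k$, at the cost of counting tuples, and the whole second stage disappears.

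## 4 Two Variations of the Count

The following remarks are not needed for Theorem 1.

**Remark 1.** The bounds in [7, 12] grow only like $\sqrt{\log(2/\delta)}$. Counting gives this order too, if the list of indices is replaced by a set.

When $k\le m$, the entries of each surviving tuple in (3.3) lie in some set of $k$ indices. Since $k^k/k!\le e^k$, the number of these tuples is at most $\binom mk k^{2k}\le(emk)^k$. When $k>m$, the number of all tuples is $m^{2k}\le(emk)^k$. In both cases

$$E(V^k)\le(2e\kappa^4mk)^k,\qquad \operatorname{Prob}\{V>4e\kappa^4mk\}\le2^{-k}.$$

Choose $k$ as before, use $e<4\log2$, and apply the result to $\widetilde K$. With probability at least $1-\delta$,

$$\Big\|L_{\widetilde K}-\frac1m\widetilde S_{\mathbf x}^T\widetilde S_{\mathbf x}\Big\|_{\mathcal H_{\widetilde K}\to\mathcal H_{\widetilde K}}\le\frac{4\kappa^2}{p_0}\sqrt{\frac{\log(2/\delta)}{m}}.\tag{4.1}$$

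Since it is $V$ that we estimate, (3.1), (3.4) and (4.1) also hold in the Hilbert-Schmidt norm. Martingale methods give a smaller constant in (4.1), and [5] also gives bounds that take the variance into account.

**Remark 2.** Pinelis' inequality is used once more in [10], for its Lemma 1 on $p_{\mathbf x}=\frac1m\sum_iK_{x_i}$. The same count replaces it there.

Take $h(x,y)=\langle K_x-p,K_y-p\rangle_K$. This function has integral zero in either variable, $|h|\le4\kappa^2$, and $V=\sum_{i,j}h(x_i,x_j)=m^2\|p_{\mathbf x}-p\|_K^2$. Hence $E(V^k)\le(4\kappa^2mk^2)^k$. Since $e^2<8$, for every integer $k\ge1$ we have

$$\operatorname{Prob}\{V>16\kappa^2mk^2\}\le4^{-k}\le2e^{-k-1}.$$

For $k=\lfloor\log(4/\delta)\rfloor\ge1$ the right side is less than $\delta/2$. So with probability at least $1-\delta/2$,

$$\|p_{\mathbf x}-p\|_K\le\frac{4\kappa\log(4/\delta)}{\sqrt m},$$

which is the statement of that lemma.
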